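# Trading Binary Variables for Size in Mixed-Integer Control of Constrained Piecewise Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hybrid model predictive control (MPC) solves a mixed-integer linear program (MILP) whose number $B$ of binary variables grows with the horizon. Approximate dynamic programming aims to replace it by a program with far fewer. In this paper, we study how far any offline computation can go in this direction. We consider continuous piecewise affine dynamics with $n$ states, 1-/∞-norm costs, and union-of-polyhedra state constraints that are penalized with an arbitrarily small positive margin. For every $j\le B$, we construct an MILP with $B-j+\lceil\log_2(n+1)\rceil$ binary variables and size $2^j$ times a polynomial that solves the MPC problem to any prescribed relative accuracy. Under a local cost bound, $\lceil\log_2(n+1)\rceil$ binary variables therefore suffice for safety, exponential stability, and near-optimality with respect to the tightened problem, on any sub-level set of its value function. We prove that this number cannot be lowered in general, at any size. We also prove that, under the nonuniform exponential time hypothesis, removing any fixed fraction of the binary variables requires exponential size in the worst case, already for two modes. All results concern exact arithmetic.

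**Index Terms**—Piecewise affine systems, constrained control, approximate dynamic programming, mixed-integer programming, computational complexity.

## I. INTRODUCTION

### A. Backgrounds

Optimal control of a constrained piecewise affine (PWA) system involves discrete decisions: which modes to visit, and on which side to pass each obstacle. Hybrid model predictive control (MPC) makes these decisions online by solving a mixed-integer linear program (MILP) [2]. The number of binary variables is proportional to the horizon, and the worst-case solution time of known methods is exponential in this number. Explicit MPC moves the work offline, but may need exponential storage [3].

He, Shi, van den Boom, and De Schutter [1] proposed a middle way based on approximate dynamic programming (ADP). They penalize the state constraints, learn a PWA critic, and solve a one-step problem online. For an inverted pendulum, this lowers the number of binary variables from 28 to 20 or 7, depending on the critic. Their guarantees require an accurate critic, and they give no bound on the number of binary variables that this accuracy costs.

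This leaves a basic question open. If unlimited offline computation is available, how many binary variables must remain in the online program, and how large does the program become when the others are removed?

### B. Related work

*Reducing the online problem:* Logarithmic formulations [4] decrease the number of binary variables per time step, but the total still grows with the horizon. Other methods learn a cost-to-go [1], [5], tabulate the integer decisions [6], or select one of several learned regressors [7]. Some approximation is natural here, since the infinite-horizon value function can have infinitely many pieces [8].

*Encoding functions as programs:* Every continuous PWA function can be obtained from the solution of a parametric convex program [9]. Polynomial-time algorithms with Boolean inputs can be written as linear programs (LPs) of polynomial size [10]. These are the results closest to our construction. Neither covers a discontinuous policy acting on a real-valued state.

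*Lower bounds:* The works [11], [12] bound the number of integer variables needed to describe a given set. Such bounds do not apply to general controllers, which only have to return a good input and need not describe a feasible set or a value function. NP-hardness of control problems for two-mode systems [13] does not settle the question either, because offline effort is free in our setting.

*Techniques:* We use the shifted grids of dimension theory [14], digit extraction by neural networks [15], and their combination to overcome inexact comparisons, as in [16]. Counting continuous branches is the idea behind topological complexity [17]. Our hardness proofs use the list-all-clauses device from the theory of preprocessing [18] and the self-improvement idea of Paturi and Pudlák [19].

### C. Methods and contributions of this paper

Our main tool is an analog-to-digital converter inside the MILP. It digitizes $n$ real numbers to any precision with only $\beta=\lceil\log_2(n+1)\rceil$ binary variables. Any further digital computation, including enumeration of mode sequences, then needs only continuous variables.

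We work with continuous dynamics, norm costs, and a positive constraint margin. The state enters the MILP through its right-hand side, and the guarantees must hold for every optimal solution. Let $B$ be the number of binary variables of hybrid MPC. The contributions are as follows.

1. For every $j\le B$, we construct an arbitrarily accurate policy with $B-j+\beta$ binary variables and size $2^j$ times a polynomial (Theorem 1). Under a local cost bound, $\beta$ binary variables give safety, stability, and near-optimality for the tightened problem (Theorem 2).
2. For a fixed number of inputs and a positive semidefinite ReLU critic of fixed depth, we reduce the one-step problem of [1] to $\beta$ binary variables at polynomial size (Corollary 1).
3. We show that $\beta$ is the exact worst-case minimum at unlimited size (Theorem 3).
4. Under the nonuniform exponential time hypothesis, saving any fixed fraction of the binary variables requires exponential size in the worst case. Under the strong version of this hypothesis, the trade-off in Theorem 1 is optimal up to a constant factor in the exponent and an arbitrarily small fraction of $B$ (Theorem 4).

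To our knowledge, neither the minimum nor the trade-off was known.

## II. PRELIMINARIES

*Notations:* We write $\|\cdot\|$ for the ∞-norm and $[t]_+=\max(t,0)$. Logarithms have base 2, and $\mathrm{poly}(\cdot)$ denotes a polynomially bounded quantity. A *circuit* consists of two-input NAND gates, and its size is the number of its inputs and gates, which we call wires. Rational LPs can be solved exactly in polynomial time [20], and polynomial-time algorithms can be converted efficiently into circuits of polynomial size.

### A. Optimal control of PWA systems

Consider the system
$$x_{t+1}=f(x_t,u_t)=A_ix_t+B_iu_t+f_i\quad\text{if }(x_t,u_t)\in\mathcal C_i,\tag{1}$$
with constraints $x_t\in X\subset\mathbb R^n$ and $u_t\in U\subset\mathbb R^m$. Fix a margin $\tau>0$, a cost level $M>0$, and a horizon $N\ge1$.

**Assumption 1.** All data are rational, and the following conditions hold.

- *Dynamics:* The closed polyhedra $\mathcal C_1,\dots,\mathcal C_s$ cover $\mathbb R^{n+m}$, the map $f$ is continuous, and $f(0,0)=0$.
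- *Constraints:* $U$ is a polytope with the origin in its interior. The set $X$ is a union of polytopes $\{x\mid E^{(i)}x\le g^{(i)}\}$, $i=1,\dots,r_0$, and all entries of $g^{(1)}$ exceed $\tau$.
- *Stage cost:* $l(x,u)=\|Qx\|_{q_1}+\|Ru\|_{q_2}$, with $q_1,q_2\in\{1,\infty\}$ and $Q,R$ of full column rank.

We call these data a *problem*, and denote by $L$ their encoding length plus $N$.

The tightened set $X_\tau$ is obtained by subtracting $\tau$ from all entries of all $g^{(i)}$. Let $J_\tau(x)$ be the infimum of $\sum_{t\ge0}l(x_t,u_t)$ over trajectories with $x_0=x$, $x_t\in X_\tau$, and $u_t\in U$. Following [1], we use the penalty
$$P(x)=\frac{2M}{\tau}\min_i\max_k\,\big[(E^{(i)}x-g^{(i)})_k+\tau\big]_+ .\tag{2}$$
It vanishes on $X_\tau$, and $P(x)\le2M$ implies $x\in X$. With $l_{\rm p}=l+P$, value iteration reads
$$V_0(x)=l_{\rm p}(x,0),\qquad V_k(x)=\min_{u\in U}\;l_{\rm p}(x,u)+V_{k-1}(f(x,u)).\tag{3}$$
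We have $V_k\le J_\tau$ for all $k$. Moreover, $V_N(x)$ is the minimum over $\mathbf u\in U^N$ of the MPC objective
$$\Phi_N(x,\mathbf u)=\sum_{t=0}^{N-1}l_{\rm p}(x_t,u_t)+l_{\rm p}(x_N,0).\tag{4}$$

For each $t<N$, fix the region containing $(x_t,u_t)$ and the index $i$ used in $P(x_{t+1})$. Minimizing (4) is then an LP, and $V_N(x)$ is the least value of these LPs. Each such choice has a *code* of
$$B=N\lceil\log(sr_0)\rceil$$
bits. This is the number of binary variables in a logarithmic formulation of hybrid MPC.

### B. MILP policies

An *MILP policy* is a program
$$\min_{v,\;\delta\in\{0,1\}^b}\;c_1^Tv+c_2^T\delta\qquad\text{s.t.}\quad F_1v+F_2\delta\le g+F_3x\tag{5}$$
with rational data, where the first $m$ entries of the real vector $v$ form the input $u$. Its *size* $S$ is the bit length of its sparse encoding. The data may depend on the problem in any way. A solver may return any optimal solution, so all requirements below refer to every optimal solution.

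For $e\in(0,1]$, the policy is *$e$-accurate* if, at each $x\in X$, it returns an input $u\in U$ with
$$l_{\rm p}(x,u)+V_{N-1}(f(x,u))\le V_N(x)+e\,l(x,0).\tag{6}$$
This is condition C2 of [1] for the exact critic $V_{N-1}$.

For the lower bounds we ask much less. The policy is *admissible* if, at each $x$ with $J_\tau(x)\le M$, it returns the first input of some sequence in $U^N$ that keeps $x_1,\dots,x_N$ in $X$. Every policy that is safe from all these initial states is admissible. So is every $e$-accurate policy, because its input followed by an optimal tail gives $\Phi_N\le2M$.

## III. MIXED-INTEGER ENCODING OF DIGITAL POLICIES

A uniform quantizer has a fixed error near the origin, whereas (6) demands a relative error. We therefore rescale small states. For rational $D\ge r>0$, define
$$\lambda(x)=\min(\|x\|/r,\,1),\qquad\bar x=x/\lambda(x)\quad(x\ne0).\tag{7}$$
If $\|x\|\le D$, then $r\le\|\bar x\|\le D$. For a rational mesh $\eta>0$, let $p$ be the least integer with $2^p\ge2D/\eta+1$. A *grid point* $\hat x$ has entries in $\{\eta k-D\mid k=0,\dots,2^p-1\}$ and is specified by $np$ bits.

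A *digital policy with $b$ free bits* is a circuit with inputs $\hat x$ and $\delta\in\{0,1\}^b$. It outputs a nonnegative integer $\mathrm{sc}(\hat x,\delta)$, called the score, and a vector $v(\hat x,\delta)$ in binary fixed-point notation. Both are linear functions of the output bits.

**Lemma 1.** Consider a digital policy of size $G$ with $b$ free bits. Let $\ell$ bound $n$, the number of output bits, and the encoding lengths of $D,r,\eta$. One can construct an MILP (5) with $b+\beta$ binary variables, with size and construction time $G\cdot\mathrm{poly}(\ell,\log G)$, that has the following properties.

(i) For $0<\|x\|\le D$, it returns $\lambda(x)\,v(\hat x,\delta^*)$, where $\hat x$ is a grid point with $\|\hat x-\bar x\|\le\eta$ and $\delta^*$ minimizes $\mathrm{sc}(\hat x,\cdot)$.

(ii) For $x=0$, it returns $0$.

The proof is in Appendix A. A ReLU network extracts the digits of the state on $2^\beta$ shifted grids, and it is exact on at least one of them. The objective forces the MILP to evaluate this network, and $\beta$ binary variables select an exact grid. The circuit is then evaluated by constraints alone, with $\lambda(x)$ representing "true". This separation is essential: if the gates were also enforced through the objective, their weights would influence the choice of $\delta$.

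## IV. POLICIES WITH FEW BINARY VARIABLES

### A. Algorithm design

We apply Lemma 1 to two objectives $\Phi(x,v)$, $v\in\mathcal U$:

- *Case (a):* $\Phi=\Phi_N$ and $\mathcal U=U^N$.
- *Case (b):* $\Phi(x,u)=l(x,u)+\hat J(f(x,u))$ and $\mathcal U=U$, where $\hat J\ge0$ is a rational ReLU network with $\hat J(0)=0$. Its encoding length is included in $L$.

A *search circuit* maps each pair $(\hat x,\delta)$ to a point of $\mathcal U$ of polynomial encoding length. For every grid point $\hat x$, some $\delta$ must give a minimizer of $\Phi(\hat x,\cdot)$.

**Lemma 2.** Let Assumption 1 hold and let $e\in(0,1]$. In both cases, one can compute $D,r,\eta$ in time $\mathrm{poly}(L,\log\frac1e)$ with the following property. Any search circuit of size $G$ with $b$ free bits can be converted into an MILP (5) with $b+\beta$ binary variables that returns, for each $x\in X$, a vector $v\in\mathcal U$ with
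$$\Phi(x,v)\le\min_{v'\in\mathcal U}\Phi(x,v')+e\,l(x,0).\tag{8}$$
The size and the construction time are $G\cdot\mathrm{poly}(L,\log\frac1e,\log G)$.

The proof is in Appendix B. The lemma leads to the following offline procedure.

> **Algorithm 1:** Elimination of $j$ code bits
>
> 1. Compute $D,r,\eta$ from Lemma 2 in case (a).
> 2. Build a circuit that solves the LP associated with a grid point and a code.
> 3. Take $2^j$ copies, one for each value of the last $j$ code bits. Let them share the other $B-j$ bits as free bits.
> 4. Add a circuit that outputs the solution of least value, or $\mathbf u=0$ if no copy has a valid code and a feasible LP.
> 5. Convert the result into an MILP by Lemma 2.

**Theorem 1.** Let Assumption 1 hold. For every $e\in(0,1]$ and $j\in\{0,\dots,B\}$, Algorithm 1 produces an $e$-accurate MILP policy with
$$B-j+\lceil\log(n+1)\rceil$$
binary variables. Its size and construction time are $2^j\,\mathrm{poly}(L,\log\frac1e)$.

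For $j=B$, the number of binary variables is independent of the horizon, the accuracy, and the numbers of modes, constraint polytopes, and inputs.

### B. Learned critics

When a small critic is available and there are few inputs, the exponential factor disappears.

**Corollary 1.** Let Assumption 1 hold and let $\hat J$ be as in case (b). Fix the number $m$ of inputs and the depth of $\hat J$. Then an MILP policy with $\lceil\log(n+1)\rceil$ binary variables that satisfies (8) on $X$ can be constructed in time $\mathrm{poly}(L,\log\frac1e)$.

Thus condition C2 of [1] can be met for such a critic with any tolerance. Theorem 1 and Corollary 1 are proved in Appendix C.

### C. Stability, safety, and sub-optimality

**Assumption 2.** There are $\gamma\ge1$ and $l_0>0$ such that $J_\tau(x)\le\gamma\,l(x,0)$ whenever $l(x,0)\le l_0$.

This holds, for example, if the origin is interior to a region whose pair $(A_i,B_i)$ is stabilizable.

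**Theorem 2.** Let Assumptions 1 and 2 hold. Put $\bar\gamma=\max(\gamma,M/l_0)$, and suppose that $\vartheta=e+\gamma\bar\gamma/N<1$. Under any $e$-accurate policy, the set $\mathcal B=\{x\mid V_{N-1}(x)\le M\}$ is positively invariant and satisfies $\{J_\tau\le M\}\subseteq\mathcal B\subseteq X$. The origin is exponentially stable in $\mathcal B$, and
$$\sum_{t=0}^\infty l(x_t,u_t)\le\frac{J_\tau(x_0)}{1-\vartheta},\qquad x_0\in\mathcal B.\tag{9}$$
In particular, for every $\varepsilon>0$, an MILP policy with $\lceil\log(n+1)\rceil$ binary variables is safe and exponentially stabilizing from $\{J_\tau\le M\}$, with cost at most $(1+\varepsilon)J_\tau$.

The passage from (6) to (9) is a standard relaxed dynamic programming argument [1], [21]. We include it in Appendix D.

## V. LOWER BOUNDS

### A. Programs of unlimited size

**Theorem 3.** For every $n\ge1$ and $N\ge1$, there is a problem satisfying Assumptions 1 and 2, with $n$ states, one input, and linear dynamics, for which every admissible MILP policy has at least $\lceil\log(n+1)\rceil$ binary variables.

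The proof is in Appendix E. The count in Theorem 2 is therefore optimal in every dimension, even if only safety is required.

**Remark 1.** The margin cannot be dropped. Appendix E also shows that, already for $n=3$, safety on the entire untightened feasible set can require arbitrarily many binary variables.

### B. The size needed to remove binary variables

A $k$-CNF formula in $\nu$ variables is specified by its incidence vector over all nonempty clauses with at most $k$ literals. We use the circuit versions of the exponential time hypothesis (ETH) and its strong form (SETH) [22].

- *Nonuniform ETH:* For some $\varepsilon_0>0$, satisfiability of 3-CNF formulas cannot be decided by circuits of size $O(2^{\varepsilon_0\nu})$.
- *Nonuniform SETH:* For every $c>0$, there is a $k$ such that satisfiability of $k$-CNF formulas cannot be decided by circuits of size $O(2^{(1-c)\nu})$.

We call a problem *bimodal* if it satisfies Assumptions 1 and 2, has two regions determined by the state alone, and has a single polytope $X$. For such problems, $B=N$.

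**Theorem 4.** Let $c\in(0,1)$.

(i) Assume the nonuniform ETH. For every $a\ge1$, there are $\varepsilon>0$ and bimodal problems with arbitrarily large $N$ for which every admissible MILP policy with at most $(1-c)N$ binary variables has size greater than $2^{\varepsilon N}L^a$.

(ii) Assume the nonuniform SETH. There are single-input bimodal problems, one for each $N\ge2$, with $L=\mathrm{poly}(N)$ and $\tau$ independent of $N$, such that any admissible policies with $b_N$ binary variables and size $S_N$ satisfy
$$b_N+a_0\log S_N\ge(1-c)N\tag{10}$$
for infinitely many $N$. Here $a_0$ is an absolute constant.

For the problems in (ii), Theorem 1 gives $b+\log S\le N+O(\log N)$ along the whole trade-off. Part (i) rests on the weaker hypothesis, but its examples have many inputs and very small margins. In both parts, the state dimension grows with $N$.

A complexity assumption is unavoidable, as the next result shows.

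**Corollary 2.** All problems satisfying Assumption 1 have admissible MILP policies of size $\mathrm{poly}(L)$ with $O(\log L)$ binary variables if and only if $\mathrm{NP}\subseteq\mathrm{P/poly}$.

### C. Critics that certify safety

In [1], safety is certified by an invariant sub-level set of the critic. For such critics, we obtain an unconditional bound that holds at any size.

**Proposition 1.** For every $N\ge2$, there is a single-input bimodal problem with the following property. Suppose that a sub-level set of a function $\hat J$ contains $\{J_\tau\le M\}$, lies in $X$, and is control invariant. Then every mixed-integer linear description of the epigraph of $\hat J$ has at least $N-1$ binary variables.

An online program that contains such a critic can thus save at most one binary variable on this problem. The policies of Theorem 1 avoid this obstacle because their certificate $V_{N-1}$ is used only in the analysis. Theorem 4, Corollary 2, and Proposition 1 are proved in Appendices F and G.

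## VI. CASE STUDY

We evaluate the counts for the inverted pendulum with elastic walls in [1]. No simulation is involved. The model is continuous, with $n=2$, $m=1$, and $s=4$. The origin is interior to a controllable mode, so both assumptions hold for small $\tau$.

**TABLE I.** Binary variables in the online program

| Policy | Binary variables |
|---|---|
| Hybrid MPC with horizon 8, as reported in [1] | 28 |
| One-step problem with a ReLU critic [1] | 20 |
| One-step problem with a difference of max-affine functions [1] | 7 |
| Algorithm 1 with $N=8$ and $0\le j\le16$ | $18-j$ |
| Algorithm 1 with any $N$ and $j=B$ | 2 |

The last count is unchanged for the nonconvex state constraint also considered in [1]. The table compares binary variables only and makes no claim about solution times.

## VII. CONCLUSIONS AND FUTURE WORK

For continuous PWA systems with a positive constraint margin and a local cost bound, the worst-case number of binary variables needed by a safe and near-optimal MILP policy is exactly $\lceil\log_2(n+1)\rceil$. Beyond this number, each binary variable of hybrid MPC can be exchanged for a factor of two in the size bound. Under the nonuniform ETH, no offline method can always remove a fixed fraction of them at subexponential size.

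Three limitations remain. First, the constant $a_0$ in (10) comes from the cost of linear programming, so the exact exponent of the trade-off is open. Second, our size bounds do not settle the case of fixed state dimension. Third, the weights in Lemma 1 span many orders of magnitude, which makes the construction unsuitable for floating-point solvers. Finding well-conditioned programs with the same counts is a topic for future work.

## APPENDIX: TECHNICAL PROOFS

### A. Proof of Lemma 1

*1) Shifted grids.* Let $H=2^\beta\ge n+1$ and $\theta=1/(4H)$. For $0<\|x\|\le D$ and $\sigma\in\{0,\dots,H-1\}$, put
$$y_{\sigma,i}=\frac{\bar x_i+D}{\eta}+\frac\sigma H\in[0,2^p),\qquad\hat x^\sigma_i=\eta\lfloor y_{\sigma,i}\rfloor-D.$$
Then $\|\hat x^\sigma-\bar x\|\le\eta$. Call $\sigma$ *clean* if $\mathrm{dist}(y_{\sigma,i},\mathbb Z)>\theta$ for all $i$, and define its defect as
$$\psi_\sigma=\sum_{i=1}^n\big[2-\mathrm{dist}(y_{\sigma,i},\mathbb Z)/\theta\big]_+\in[0,2n].$$
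If $\sigma$ is not clean, then $\psi_\sigma\ge1$.

For fixed $i$, the numbers $y_{\sigma,i}$ are spaced by $1/H=4\theta$ modulo 1. At most one of them is at distance less than $2\theta$ from $\mathbb Z$. Since $H>n$, some $\sigma^*$ has $\psi_{\sigma^*}=0$, and this index is clean.

*2) A ReLU network for digits and defects.* Let $\mathrm{sat}(t)=[t]_+-[t-1]_+$. For $y\in[0,2^p)$, start from $t_p=\phi_p=y$ and compute, for $k=p-1,\dots,0$,
$$a_k=\mathrm{sat}\Big(\frac{t_{k+1}-2^k}{\theta}\Big),\qquad t_k=t_{k+1}-2^ka_k,\qquad\phi_k=|\phi_{k+1}-2^k|.$$
Always $a_k\in[0,1]$. If $\mathrm{dist}(y,\mathbb Z)>\theta$, induction gives $t_k=y\bmod2^k$, and the $a_k$ are the binary digits of $\lfloor y\rfloor$. The recursion for $\phi_k$ preserves the distance to $\mathbb Z$ and gives $\phi_k\in[0,2^k]$. Hence $\mathrm{dist}(y,\mathbb Z)=\min(\phi_0,1-\phi_0)$.

Applying this to all $y_{\sigma,i}$ gives a ReLU network with input $\bar x$ and outputs $a_{\sigma,i,k}$ and $\psi_\sigma$. Replace the input by $x$ and multiply every bias by $\lambda=\lambda(x)$, which is itself computed by a ReLU network. By positive homogeneity, the new network outputs
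$$\lambda,\qquad\lambda a_{\sigma,i,k},\qquad\lambda\psi_\sigma.\tag{11}$$
At $x=0$, all these outputs vanish. The network has $K=\mathrm{poly}(\ell)$ neurons and coefficients of length $\mathrm{poly}(\ell)$.

*3) Evaluation of the network by the objective.* Order the neurons so that their values are $h_i^*=[\chi_i(x,h_1^*,\dots,h_{i-1}^*)]_+$, with $\chi_i$ affine. Introduce continuous variables satisfying
$$h_i\ge0,\qquad h_i\ge\chi_i(x,h_1,\dots,h_{i-1}).$$
Let $\tilde\lambda,\tilde a_{\sigma,i,k},\tilde\psi_\sigma$ be the affine expressions for the outputs (11), evaluated at $(x,h)$. Let $\Theta\ge1$ bound the sum of the absolute coefficients of $h$ in each of these expressions and in each $\chi_i$.

Put $\Delta_i=h_i-h_i^*$ and $\Delta=\Theta\sum_i|\Delta_i|$. Each output expression differs from its value in (11) by at most $\Delta$. The constraints give $\Delta_i\ge-\Theta\sum_{k<i}|\Delta_k|$, and therefore
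$$\Delta_i\ge|\Delta_i|-2\Theta\sum_{k<i}|\Delta_k|.$$
The weights $\omega_i=2\Theta(4\Theta+1)^{K-i}$ satisfy $\sum_{i>k}\omega_i\le\omega_k/(4\Theta)$. Consequently,
$$\sum_i\omega_i\Delta_i\ge\frac12\sum_k\omega_k|\Delta_k|\ge\Delta.\tag{12}$$

*4) Evaluation of the circuit by constraints.* The binary variables are $\delta\in\{0,1\}^b$ and a selector $\zeta\in\{0,1\}^\beta$. Let $d_\sigma(\zeta)$ be the Hamming distance from $\zeta$ to the binary expansion of $\sigma$. It is affine in $\zeta$. Introduce a continuous variable $\psi$ with
$$\psi\ge0,\qquad\psi\ge\tilde\psi_\sigma-2n\,d_\sigma(\zeta)\quad\text{for all }\sigma.$$
For every wire, introduce a continuous variable $z$ with $0\le z\le\tilde\lambda$, subject to the following constraints.

- The wire for digit $(i,k)$ satisfies $|z-\tilde a_{\sigma,i,k}|\le d_\sigma(\zeta)$ for all $\sigma$.
- The wire for the free bit $\delta_k$ satisfies $\tilde\lambda-1+\delta_k\le z\le\delta_k$.
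- A gate with input wires $z',z''$ satisfies
$$z\ge\tilde\lambda-z',\qquad z\ge\tilde\lambda-z'',\qquad z\le2\tilde\lambda-z'-z''.\tag{13}$$

Let $\mathrm{sc}(z)\ge0$ and $v(z)$ be the linear output functions evaluated on the wire variables. The MILP returns $v(z)$. With $\Gamma=2^\ell$ and $W=4^{G+1}\Gamma$, its objective is
$$W\sum_i\omega_ih_i+\Gamma\psi+\mathrm{sc}(z).\tag{14}$$
Each gate contributes a constant number of short constraints. Only $K$ coefficients involve $W$, which has $O(G+\ell)$ bits. This gives the stated size and construction time.

*5) Optimal solutions.* Let $x\ne0$, and put $O_0=W\sum_i\omega_ih_i^*$. For a clean $\sigma$ and any $\delta$, define the *ideal point* as follows: $\zeta$ selects $\sigma$, $h=h^*$, $\psi=\lambda\psi_\sigma$, and each wire equals $\lambda$ times its Boolean value on input $(\hat x^\sigma,\delta)$. This point is feasible, with objective
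$$O(\sigma,\delta)=O_0+\lambda\Gamma\psi_\sigma+\lambda\,\mathrm{sc}(\hat x^\sigma,\delta).$$
Since (14) is nonnegative, an optimum exists. Its value is at most $O(\sigma^*,\delta)<O_0+\lambda\Gamma$.

Suppose that a feasible point selects an index that is not clean. Then $\psi\ge\lambda-\Delta$. By (12), its objective is at least
$$O_0+W\Delta+\Gamma(\lambda-\Delta)\ge O_0+\lambda\Gamma,$$
so it is not optimal.

Suppose instead that it selects a clean $\sigma$ and free bits $\delta$. Its input wires are within $\Delta$ of their ideal values. Each gate multiplies the error bound by at most 4. Indeed, if an ideal input, say that of $z'$, is $0$, we use $\tilde\lambda-z'\le z\le\tilde\lambda$. If both ideal inputs are $\lambda$, we use $0\le z\le2\tilde\lambda-z'-z''$. All wires are thus within $4^G\Delta$ of their ideal values, and the objective is at least
$$O(\sigma,\delta)+(W-\Gamma-4^G\Gamma)\Delta.$$
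The coefficient of $\Delta$ is positive, so optimality forces $\Delta=0$. The wires are then ideal, and $v(z)=\lambda v(\hat x^\sigma,\delta)$. Comparison with the other ideal points for the same $\sigma$ shows that $\delta$ minimizes the score. This proves (i).

For $x=0$, every choice of $(\zeta,\delta)$ has a feasible ideal point in which $\psi$ and all wires vanish. The same estimate gives $\Delta=0$ and $v(z)=0$. ∎

### B. Proof of Lemma 2

*1) Constants.* We can compute positive rationals $D,\Lambda,\alpha,r_1$ in time $\mathrm{poly}(L)$ such that:

- $X$ and $\mathcal U$ lie in balls of radius $D$ about the origin, and $\mathcal U$ contains the ball of radius $r_1$;
- $\Phi$ is $\Lambda$-Lipschitz, $\Phi(x,v)\ge\alpha\|(x,v)\|$, and $l(x,0)\ge\alpha\|x\|$;
- $\Phi(\mu x,\mu v)=\mu\Phi(x,v)$ for $\mu\in[0,1]$ and $\|(x,v)\|\le r_1$.

The first item follows from the inequalities describing the polytopes. For the second, use left inverses of $Q$ and $R$ and products of Lipschitz constants. Note that $f$ has Lipschitz constant $\Lambda_f=\max(1,\max_i\|[A_i\ B_i]\|)$.

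For the third item, each region that does not contain the origin has an inequality violated there. It therefore misses a ball of radius $2^{-\mathrm{poly}(L)}$. The other regions are convex and have $f_i=0$, so $f$ is homogeneous on that ball. We shrink the ball so that $P$ vanishes on it. In case (a), dividing its radius by $\Lambda_f^N$ keeps the entire trajectory inside. In case (b), we also require that every neuron with nonzero preactivation at the origin keeps its sign. This again leaves a radius of $2^{-\mathrm{poly}(L)}$.

Set $r=\min(D,\alpha r_1/(2\Lambda))$. Let $\eta\le1$ be the largest power of two with
$$(2\Lambda D+2\Lambda+1)\eta\le e\alpha r.$$
Write $\Phi^*(x)=\min_{v\in\mathcal U}\Phi(x,v)$. This function is $\Lambda$-Lipschitz and satisfies $\Phi^*(x)\le\Lambda\|x\|$.

*2) Rounding.* Replace the output $v$ of the search circuit by a fixed-point vector $\tilde v$ with $\|\tilde v-(1-\eta)v\|\le\eta r_1$. This is a convex combination of $v$ and a point of norm at most $r_1$. Hence $\tilde v\in\mathcal U$ and $\|\tilde v-v\|\le2D\eta$. Use the score $\lceil\Phi(\hat x,\tilde v)/\eta\rceil$. These operations add polynomially many gates.

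By Lemma 1, the resulting MILP returns $0$ at $x=0$, which satisfies (8). Otherwise, it returns $\lambda\tilde v\in\mathcal U$, where $\Phi(\hat x,\tilde v)\le\Phi^*(\hat x)+(2\Lambda D+1)\eta$. Since $\|\hat x-\bar x\|\le\eta$,
$$\Phi(\bar x,\tilde v)\le\Phi^*(\bar x)+e\alpha r.\tag{15}$$

*3) Rescaling.* If $\|x\|\ge r$, then $\lambda=1$ and (15) implies (8).

If $0<\|x\|<r$, then $\|\bar x\|=r$. As $\alpha\le\Lambda$, (15) gives $\Phi(\bar x,\tilde v)\le2\Lambda r\le\alpha r_1$. Thus $\|(\bar x,\tilde v)\|\le r_1$ and $\Phi(x,\lambda\tilde v)=\lambda\Phi(\bar x,\tilde v)$.

A minimizer $v^*$ at $x$ satisfies $\alpha\|(x,v^*)\|\le\Lambda\lambda r$, so $\|(\bar x,v^*/\lambda)\|\le r_1$. Hence $v^*/\lambda\in\mathcal U$ and
$$\Phi^*(x)=\lambda\Phi(\bar x,v^*/\lambda)\ge\lambda\Phi^*(\bar x).$$
Multiplying (15) by $\lambda$ and using $\alpha\lambda r\le l(x,0)$ proves (8). ∎

### C. Proofs of Theorem 1 and Corollary 1

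Steps 2–4 of Algorithm 1 give a circuit of size $2^j\mathrm{poly}(L,\log\frac1e)$ with $B-j$ free bits. If these bits agree with an optimal code, its output minimizes $\Phi_N(\hat x,\cdot)$. It is therefore a search circuit, and Lemma 2 applies. For any $\mathbf u\in U^N$,
$$l_{\rm p}(x,u_0)+V_{N-1}(f(x,u_0))\le\Phi_N(x,\mathbf u),$$
so (8) implies (6). This proves Theorem 1.

For Corollary 1, fix $\hat x$ and divide $U$ into the at most $s$ polytopes on which $f(\hat x,\cdot)$ is affine. Subdivide these by the zero sets of the preactivations, one layer at a time. A layer of width $w$ cuts each cell into $O(w^m)$ cells, which can be enumerated in polynomial time for fixed $m$. At fixed depth there are polynomially many final cells, and on each of them minimizing $\Phi$ is an LP. This gives a search circuit of polynomial size with no free bits. Lemma 2 completes the proof. ∎

### D. Proof of Theorem 2

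Write $V=V_{N-1}$. The inequalities $P\le V\le J_\tau$ give $\{J_\tau\le M\}\subseteq\mathcal B\subseteq X$. Treating $l(x,0)\le l_0$ and $l(x,0)>l_0$ separately, we obtain
$$l(x,0)\le V(x)\le\bar\gamma\,l(x,0),\qquad x\in\mathcal B.\tag{16}$$

Let $x\in\mathcal B$. An optimal trajectory for $V(x)$ has $N$ states, so one of them satisfies $l(x_t,0)\le V(x)/N$. Since $N>\bar\gamma\ge M/l_0$, Assumption 2 applies at $x_t$. Following that trajectory up to time $t$ gives
$$V_N(x)\le V(x)+J_\tau(x_t)\le V(x)+\frac{\gamma\bar\gamma}{N}\,l(x,0).$$
Together with (6), this yields
$$V(f(x,u))\le V(x)-(1-\vartheta)\,l(x,u).$$
Hence $\mathcal B$ is invariant. By (16), $V$ contracts by the factor $1-(1-\vartheta)/\bar\gamma$ at each step, which gives exponential stability. Summing over time gives (9).

For the last statement, choose $e$ and $N$ with $\vartheta\le\varepsilon/(1+\varepsilon)$, and apply Theorem 1 with $j=B$. ∎

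### E. Proofs of Theorem 3 and Remark 1

*1) The problem.* Let $\mathbf e_1$ be the first unit vector, and take
$$x^+=x/100+\mathbf e_1u,\qquad U=[-1,1],\qquad l(x,u)=\|x\|+|u|.$$
Put $Y=[20,30]^n$. For the integer points $a\in Y$, choose pairwise distinct rationals $h_a$ with $|h_a-a_1|\le1/4$. Choose $\tau\le1/4$ so small that the boxes
$$T_a=\{y\mid|y_1-h_a|\le2\tau,\ |y_i-a_i|\le1\text{ for }i\ge2\}$$
are pairwise disjoint. Let $X$ be the union of $[-1,1]^n$, the boxes $T_a$, and $[1999,3001]^n$. Both assumptions hold.

For $y\in Y$, let $a$ be a nearest integer point. From $x=100y$, the input $u=h_a-y_1$ leads into the tightened box $T_a$. Zero inputs then keep the state in $X_\tau$. Thus $J_\tau(100y)\le M=4000$. Conversely, any successor of $100y$ that lies in $X$ must lie in some $T_a$.

*2) The covering.* Take an admissible policy with $b$ binary variables. Fixing $\delta$ gives an LP that is feasible on a closed polyhedron of states. Discard $\delta$ if this LP never has an optimal solution. Otherwise, it has one at every feasible state, because dual feasibility does not depend on $x$.

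The optimal set of an LP is Lipschitz in the right-hand side with respect to the Hausdorff distance [23]. Its element of least Euclidean norm is therefore continuous. Let $\pi_\delta(x)$ be the input given by this element. Define $F_{\delta,a}$ as the set of $y\in Y$ for which $\pi_\delta(100y)$ is defined, lies in $U$, and satisfies
$$y+\mathbf e_1\pi_\delta(100y)\in T_a.$$

These sets are closed, and they cover $Y$ by admissibility. Each $F_{\delta,a}$ lies within distance 2 of $a$, so it does not meet two opposite faces of $Y$. Lebesgue's covering theorem [24] states that, in any finite closed cover of an $n$-cube with this property, some point belongs to at least $n+1$ sets. For fixed $\delta$, the sets $F_{\delta,a}$ are pairwise disjoint. Hence $2^b\ge n+1$.

*3) Zero margin.* Let $n=3$. Replace the boxes $T_a$ by the sets $\{h_i\}\times I_i$, $i=1,\dots,k$. Here the $h_i\in[24,26]$ are distinct, and the $I_i$ are short planar segments that leave $(25,25)$ in distinct directions.

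For $y\in\{25\}\times I_i$ other than the common endpoint, the only safe input at $100y$ is $h_i-25$. Some $\delta$ is optimal along a sequence of these points that tends to the endpoint. By continuity, $\pi_\delta$ equals $h_i-25$ at the limit state. Different indices $i$ therefore need different $\delta$, and $b\ge\log k$. ∎

### F. Proof of Theorem 4(i)

Consider a circuit $C(d,w)$ of size $G$, with data bits $d$, $\nu$ *guess bits* $w$, and one output gate. It *accepts* $d$ if $C(d,w)=1$ for some $w$. We show that an admissible policy can be used to reduce the number of guess bits, and then we iterate.

*1) A bimodal problem for $C$.* The input $u$ has one entry in $[-1,1]$ for each guess bit and each gate, with $u_1,\dots,u_\nu$ representing the guess bits. The state is $x=(\rho,d,w,y,z)$, where $\rho$ and $z$ are scalars.

Let $\mathcal H(\rho,d,u)\le0$ collect the following homogeneous linear inequalities:

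- $0\le u_i\le\rho$ for all $i$;
- the inequalities (13) for every gate, with $\rho$ in place of $\tilde\lambda$ and the wires read from $d$ and $u$;
- $u_{\rm out}\ge\rho$ for the output gate.

With $w_{\nu+1}=0$, the dynamics are
$$\rho^+=0,\quad d^+=0,\quad w_i^+=w_{i+1}+u_i,\quad y^+=\mathcal H(\rho,d,u),\quad z^+=\min(w_1,1-w_1).$$
Set $\kappa=1/(4\nu3^G)$ and
$$X=\{x\mid\|x\|\le3,\ y\le\kappa\mathbf 1,\ z\le\kappa\}.$$
Take $\tau=\kappa/2$, $l=\|x\|+\|u\|$, $N=\nu+1$, and $M=3N$. The mode at the origin is nilpotent, so the problem is bimodal. Moreover, $L=\mathrm{poly}(G)$.

For Boolean $d$, let $x^d=(1,d,0,0,0)$. If $C$ accepts $d$, apply an accepting assignment of all guess bits and gates, followed by zero inputs. The state stays in $X_\tau$ and reaches the origin by time $N$. Hence $J_\tau(x^d)\le M$.

Conversely, suppose that a trajectory from $x^d$ stays in $X$ up to time $N$. For $1\le t\le\nu$, we have $\rho(t)=0$, and the constraint on $y(t+1)$ gives $\|u(t)\|\le\kappa$. It follows that
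$$|w_1(i)-u_i(0)|\le(\nu-1)\kappa,\qquad i=1,\dots,\nu.$$
The constraint on $z(i+1)$ now gives $\min(u_i(0),1-u_i(0))\le\nu\kappa$. Since $-\kappa\le u_i(0)\le1$, each $u_i(0)$ is within $\nu\kappa$ of a bit $\bar w_i$.

At time 0, the inequalities $\mathcal H\le0$ hold up to $\kappa$. As in Appendix A, an error bound $\Delta\ge\kappa$ on the inputs of a gate gives the bound $2\Delta+\kappa\le3\Delta$ on its output. Thus
$$|u_{\rm out}(0)-C(d,\bar w)|\le3^G\nu\kappa=1/4.$$
Since $u_{\rm out}(0)\ge1-\kappa$, we conclude that $C(d,\bar w)=1$.

*2) A circuit with fewer guess bits.* Take an admissible policy for this problem, with $b$ binary variables and size $S$. Define $C'(d,\delta)$ as follows. It solves the LP obtained from (5) by fixing $x=x^d$ and $\delta$. If there is no optimal solution, it outputs 0. Otherwise, it rounds $u_1,\dots,u_\nu$ to the nearest bits $\bar w$ and outputs $C(d,\bar w)$.

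If $C'$ accepts $d$, so does $C$. If $C$ accepts $d$, let $\delta$ be the binary part of an optimal solution at $x^d$. Every solution of the corresponding LP is then optimal for (5), so admissibility and part 1 give $C'(d,\delta)=1$. The two circuits therefore accept the same data. The circuit $C'$ has $b$ guess bits and size $\mathrm{poly}(S+G)$.

*3) Iteration.* Suppose that the claim fails for some $c$ and $a$. Then, for every $\varepsilon\in(0,1]$, all bimodal problems with sufficiently large $N$ have admissible policies with $b\le(1-c)N$ and $S\le2^{\varepsilon N}L^a$.

By part 2, there is $a_1\ge1$, depending only on $a$, such that every circuit of size $G$ with sufficiently many guess bits $\nu$ has an equivalent circuit with
$$\nu'=\lfloor(1-c)(\nu+1)\rfloor\le\nu,\qquad G'\le(2^{\varepsilon\nu}G)^{a_1}.$$
Here we add unused guess bits if necessary.

Choose $k\ge1$ with $(1-c)^k\le\varepsilon_0/3$, and then set $\varepsilon=\min(1,\varepsilon_0/(3ka_1^k))$. Start with a circuit of size $G_0=\mathrm{poly}(\nu_0)$ that checks whether an assignment of $\nu_0$ variables satisfies the 3-CNF formula $d$. For large $\nu_0$, the reduction can be applied $k$ times, and it gives
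$$\nu_k\le(1-c)^k\nu_0+k,\qquad\log G_k\le a_1^k(\log G_0+k\varepsilon\nu_0).$$
Trying all remaining guesses decides satisfiability with a circuit of size
$$O(2^{\nu_k}G_k)\le2^{2\varepsilon_0\nu_0/3}\,\mathrm{poly}(\nu_0).$$
This contradicts the nonuniform ETH. ∎

### G. Proofs of Theorem 4(ii), Corollary 2, and Proposition 1

*1) A single-input problem.* Fix $k\ge3$ and $\nu=N-1$. Let $\mathcal K$ be the set of nonempty clauses with at most $k$ literals in $\nu$ variables. The state consists of $d^{(0)},\dots,d^{(\nu)}\in\mathbb R^{\mathcal K}$, $w\in\mathbb R^\nu$, and $z\in\mathbb R$. With $U=[-1,1]$, the dynamics are
$$d^{(0)+}=0,\quad d^{(i)+}=d^{(i-1)},\quad w^+=(w_2,\dots,w_\nu,u),\quad z^+=\min(w_\nu,1-w_\nu).$$

For a clause $K$, let $\Sigma_K(w)$ be the sum of $w_i$ over its positive literals and of $1-w_i$ over its negative literals. With $\kappa=1/(4k)$, the polytope $X$ is given by
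$$\|x\|\le2,\qquad w\ge-\kappa\mathbf 1,\qquad z\le\kappa,\qquad\Sigma_K(w)\ge d^{(\nu)}_K-\kappa\quad(K\in\mathcal K).$$
Take $\tau=\kappa/2$, $l=\|x\|+|u|$, and $M=4N$. The mode at the origin is nilpotent, so the problem is bimodal, and $L=\mathrm{poly}(N)$.

A formula is represented by the initial state in which $d^{(0)}$ is its incidence vector and all other entries vanish. At time $\nu$, this vector has reached $d^{(\nu)}$, and $w=(u_0,\dots,u_{\nu-1})$. We need two facts.

(F1) Applying a satisfying assignment, followed by zeros, keeps the state in $X_\tau$ and reaches the origin by time $2\nu$. Hence $J_\tau\le M$ at every state on this trajectory.

(F2) If a trajectory stays in $X$ up to time $\nu+1$, each of $u_0,\dots,u_{\nu-1}$ is within $\kappa$ of a bit, by the constraints on $w$ and $z$. These bits satisfy the formula. Indeed, a falsified clause would have $\Sigma_K(w)\le k\kappa<1-\kappa$ at time $\nu$.

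*2) Deciding satisfiability.* Take an admissible policy with $b$ binary variables and size $S$. Starting from the state of a formula, repeat the following step $\nu$ times: solve (5) by enumerating $2^b$ LPs, round the input to the nearest bit, and apply this bit. Accept if the resulting assignment satisfies the formula. Reject otherwise, and also if some MILP has no optimum.

An unsatisfiable formula is always rejected. For a satisfiable one, suppose that the bits chosen so far extend to a satisfying assignment. By (F1), the current state has $J_\tau\le M$. By admissibility and (F2), the next bit preserves extendability. The formula is therefore accepted.

This procedure has circuits of size
$$2^bS^{a_0}\,\mathrm{poly}(\nu),\tag{17}$$
where $a_0$ depends only on the LP algorithm. If (10) failed for all large $N$, then (17) would be $O(2^{(1-c/2)\nu})$. Choosing $k$ for $c/2$ in the nonuniform SETH gives a contradiction. This proves Theorem 4(ii).

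*3) Corollary 2.* If policies with $S=\mathrm{poly}(L)$ and $b=O(\log L)$ exist, then (17) with $k=3$ gives circuits of polynomial size for satisfiability. Hence $\mathrm{NP}\subseteq\mathrm{P/poly}$.

Conversely, deciding whether some code with a given prefix has LP value below a threshold is in NP. The LP values have polynomial encoding length. Binary search, followed by fixing the bits one at a time, therefore finds an optimal code with polynomially many such queries. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, this yields a search circuit of polynomial size with no free bits. Lemma 2 with $e=1$ gives an admissible policy of polynomial size with $\beta=O(\log L)$ binary variables.

*4) Proposition 1.* Use the problem in part 1 with $k=3$. For $a\in\{0,1\}^\nu$, let $x^a$ represent the $\nu$ unit clauses that force the assignment $a$. By (F1), all these states belong to the given sub-level set.

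Suppose that $a_i\ne a_i'$. At the midpoint of $x^a$ and $x^{a'}$, both unit clauses of variable $i$ have entry $1/2$. A safe trajectory from this point would need
$$\min(u_{i-1},1-u_{i-1})\ge1/2-\kappa>\kappa,$$
which violates the constraint on $z$. The midpoint therefore lies outside every control-invariant subset of $X$.

If the epigraph of $\hat J$ has a description with $b$ binary variables, its sub-level set is a union of at most $2^b$ convex sets. As in the midpoint argument of [11], each of them contains at most one of the $2^\nu$ states $x^a$. Hence $b\ge\nu=N-1$. ∎

## REFERENCES

[1] K. He, S. Shi, T. van den Boom, and B. De Schutter, "Approximate dynamic programming for constrained piecewise affine systems with stability and safety guarantees," arXiv:2306.15723, 2023.

[2] A. Bemporad and M. Morari, "Control of systems integrating logic, dynamics, and constraints," *Automatica*, vol. 35, 1999.

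[3] F. Borrelli, M. Baotić, A. Bemporad, and M. Morari, "Dynamic programming for constrained optimal control of discrete-time linear hybrid systems," *Automatica*, vol. 41, 2005.

[4] J. P. Vielma and G. L. Nemhauser, "Modeling disjunctive constraints with a logarithmic number of binary variables and constraints," *Math. Program.*, vol. 128, 2011.

[5] C. A. Orrico, W. P. M. H. Heemels, and D. Krishnamoorthy, "Learning the cost-to-go for mixed-integer nonlinear model predictive control," arXiv:2401.12562, 2024.

[6] D. Malyuta and B. Açıkmeşe, "Approximate multiparametric mixed-integer convex programming," arXiv:1902.10994, 2019.

[7] G. Tang and K. Hauser, "Discontinuity-sensitive optimal control learning by mixture of experts," arXiv:1803.02493, 2018.

[8] F. Cordiano, K. He, and B. De Schutter, "On the value function of infinite-horizon optimal control of piecewise affine systems," arXiv:2608.19530, 2026.

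[9] A. B. Hempel, P. J. Goulart, and J. Lygeros, "Inverse parametric optimization with an application to hybrid system control," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[10] D. Avis, D. Bremner, H. R. Tiwary, and O. Watanabe, "Polynomial size linear programs for problems in P," *Discrete Appl. Math.*, vol. 265, 2019.

[11] M. Lubin, J. P. Vielma, and I. Zadik, "Mixed-integer convex representability," *Math. Oper. Res.*, vol. 47, 2022.

[12] A. Cevallos, S. Weltge, and R. Zenklusen, "Lifting linear extension complexity bounds to the mixed-integer setting," in *Proc. SODA*, 2018.

[13] V. D. Blondel and J. N. Tsitsiklis, "Complexity of stability and controllability of elementary hybrid systems," *Automatica*, vol. 35, 1999.

[14] P. A. Ostrand, "Dimension of metric spaces and Hilbert's problem 13," *Bull. Amer. Math. Soc.*, vol. 71, 1965.

[15] P. L. Bartlett, V. Maiorov, and R. Meir, "Almost linear VC-dimension bounds for piecewise polynomial networks," *Neural Comput.*, vol. 10, 1998.

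[16] X. Chen, X. Deng, and S.-H. Teng, "Settling the complexity of computing two-player Nash equilibria," *J. ACM*, vol. 56, 2009.

[17] M. Farber, "Topological complexity of motion planning," *Discrete Comput. Geom.*, vol. 29, 2003.

[18] M. Cadoli, F. M. Donini, P. Liberatore, and M. Schaerf, "Preprocessing of intractable problems," *Inf. Comput.*, vol. 176, 2002.

[19] R. Paturi and P. Pudlák, "On the complexity of circuit satisfiability," in *Proc. STOC*, 2010.

[20] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.

[21] A. Boccia, L. Grüne, and K. Worthmann, "Stability and feasibility of state constrained MPC without stabilizing terminal constraints," *Syst. Control Lett.*, vol. 72, 2014.

[22] R. Impagliazzo and R. Paturi, "On the complexity of k-SAT," *J. Comput. Syst. Sci.*, vol. 62, 2001.

[23] O. L. Mangasarian and T.-H. Shiau, "Lipschitz continuity of solutions of linear inequalities, programs and complementarity problems," *SIAM J. Control Optim.*, vol. 25, 1987.

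[24] W. Hurewicz and H. Wallman, *Dimension Theory*. Princeton University Press, 1941.
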